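\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\ind}{\mathbf{1}}

\title{\textbf{The Exact Value of Adaptive Subsampling for\\
Sparse Regression with a Gaussian Pool}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a subsampler gains by choosing its rows in $s$-sparse
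regression with isotropic Gaussian design and independent finite-variance noise.
The subsampler sees all $n$ covariate vectors in $\R^p$ and reads $m$ responses in
$T$ adaptive rounds. Put $L=\log(en/m)$ and $M=\min\{p,s+L\}$. For fixed $T$, if
$p/s\to\infty$ and $m/(s\log(p/s))\to\infty$, then for every pool size the minimax
squared error is
\[
 (2+o(1))\,\frac{\sigma^2s}{mG}\Bigl[\log\frac pM+\log_{(T)}\frac Ms\Bigr],
 \qquad G-\frac1G-2\log G=\frac{4L}{p},\quad G\ge1,
\]
where $\log_{(T)}$ is the $T$-fold iterate of $\log(1+\cdot)$. The lower bound
holds for any number of rounds for which the bracket diverges. It shows that no
adaptive rule improves even the leading constant of uniform subsampling when
$\log(n/m)\le s(p/s)^{o(1)}$. Above this threshold, two rounds do. If $m$ is larger
by a factor $\log^*(p/s)$, we also obtain the minimax rate uniformly in $T$. The
logarithm in the rate can then be removed exactly when $\log(n/m)\gtrsim p$.
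\end{abstract}

\section{Introduction}

Subsampling methods fit a model to $m$ of $n$ available observations, in the hope
that a careful choice is worth more than a random one. Mittal and
Chauhan~\cite{mc} study adaptive and stratified subsampling for sparse regression.
They state a squared error of order $s\log p/m$ and describe it as minimax optimal.
Their lower bound (Theorem~4.9 there) concerns $m$ independent Gaussian
observations. A subsampler has more freedom: it can inspect $n$ rows and let each
choice depend on the responses already read. With unrestricted measurement vectors,
adaptivity is known to remove the dependence on $\log p$ from sparse
recovery~\cite{hcn,mn}. The lower bound therefore leaves open whether a better
subsampling rule has a better rate.

We answer this question for isotropic Gaussian design, including the leading
constant and the dependence on the number of rounds $T$. Define
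\begin{equation}\label{eq:defs}
\begin{gathered}
 L=\log\frac{en}{m},\qquad M=\min\{p,s+L\},\qquad
 \ell_0=\frac Ms,\qquad \ell_t=\log(1+\ell_{t-1}),\\
 H_T=\log\frac pM+\ell_T,\qquad
 G\ge1\ \text{ the solution of }\ G-\frac1G-2\log G=\frac{4L}{p}.
\end{gathered}
\end{equation}
Under the sample-size condition of Theorem~\ref{thm:main}, the minimax risk is
asymptotic to $2\sigma^2sH_T/(mG)$ whenever $H_T\to\infty$.

Each part of the formula has a separate cause. Row selection can amplify only about
$L$ columns at a time. A coefficient must therefore reach a shortlist of about $M$
candidates without help, which costs $\log(p/M)$. Each later round replaces the
remaining cost by its logarithm, which gives $\ell_T$. Finally, when $L\gtrsim p$ a
positive fraction of the columns can be amplified from the start, which gives $G$.

\paragraph{Related work.}
\emph{Independent observations.}
The constant in $2\sigma^2s\log(p/s)/m$ for Gaussian design and noise is due to Su
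\& Cand\`es~\cite{sc}, and for the expected loss to Guo, Ghosh, Weng \&
Maleki~\cite{ggwm}. This is the case $n=m$ of our problem. Cand\`es \&
Davenport~\cite{cd} bound the order of the risk for any fixed design.

\emph{Adaptive sensing.}
The closest lower bound we know of that allows adaptivity is that of Arias-Castro,
Cand\`es \& Davenport~\cite{acd}. For rows of norm $\sqrt p$ it has order
$\sigma^2s/m$, with no logarithm. Davenport et al.~\cite{dmnw} ask what adaptivity
can achieve when the measurements come from a finite ensemble, and exhibit both
limitations and gains. We settle the minimax form of that question for a Gaussian
ensemble whose rows are each measured at most once. Deleting one coordinate from the
signal and changing measure is a standard device here~\cite{acd,castro}. We combine
it with a stopping rule and an energy bound that holds over all subsamples.

\emph{Subsampling.}
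Selecting extreme covariates is the idea behind the subdata method of Wang, Yang \&
Stufken~\cite{wys}. Riquelme, Johari \& Zhang~\cite{rjz} select rows by their norm,
and in the sparse case do so after a support-recovery stage. The minimax risk,
however, is driven by coefficients too small for such a stage to find. Gajjar et
al.~\cite{gkmmz} give recent query lower bounds for constrained regression with
worst-case data, which is a different model.

\emph{Borrowed ideas.}
Discarding coordinates in stages comes from distilled sensing~\cite{hcn}. Iterated
logarithms describe the cost of few rounds in best-arm
identification~\cite{aaak}. Our screening statistic is a sample-split version of the
de-biased estimator of~\cite{jm,vdg,zz}. Randomizing a resource uniformly over an
interval is familiar from competitive allocation games~\cite{bc}.

\paragraph{Contributions.}
All results assume isotropic Gaussian design and count every response that is read.
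\begin{enumerate}\setlength\itemsep{1pt}
\item A lower bound with the exact constant for every pool size and every number of
rounds, when $m\gg s\log(ep/s)$ and $H_T\to\infty$ (Theorem~\ref{thm:lower}).
\item A procedure that attains it under finite-variance noise, and matching
finite-sample rates for $p/s$ above a constant. These need a sample size larger by a
factor of at most $\min\{T,\log^*(p/s)\}$ (Theorem~\ref{thm:main}).
\item The pool size at which adaptivity begins to help, and the pool size at which it
removes the logarithm (Corollaries~\ref{cor:threshold} and~\ref{cor:log}).
\item A proof that bounded sampling probabilities, as assumed in~\cite{mc}, exclude
any first-order gain for every $n$, when $p/s\to\infty$ and $m\gg s\log(ep/s)$
(Corollary~\ref{cor:bounded}).
\end{enumerate}

\section{Problem Statement}

The pool consists of $n\ge m$ pairs with
\begin{equation}\label{eq:model}
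 y_i=x_i^\top\ts+\varepsilon_i,\qquad x_i\in\R^p,\qquad \|\ts\|_0\le s.
\end{equation}
A \emph{$T$-round procedure} knows $s$, the matrix $X$ with rows $x_i$, and an
independent random seed. In each round it names a possibly empty set of new indices
and then receives their responses. The set, including its size, may depend on
everything seen so far. At most $m$ responses are read in total, after which the
procedure returns $\hth$. The case $T=m$ is fully sequential selection. Sampling
with replacement is included, since a repeated index gives no new information. The
minimax risk is
\[
 \mathcal R_T=\inf_{T\text{-round procedures}}\ \sup\ \E\|\hth-\ts\|_2^2,
\]
where the supremum is over all $s$-sparse $\ts$, of any magnitude, and all noise
laws in Assumption~\ref{as:noise} below. We write $\mathcal R_{\rm unif}$ for the
minimax risk from $m$ independent observations, which is $\mathcal R_1$ with $n=m$.

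Uniform sampling, leverage sampling and the stratified method SS of~\cite{mc} are
one-round procedures. Their method AIS computes all $n$ residuals in each iteration,
so its response budget is $n$. Our bounds with budget $m$ cover those versions of
adaptive importance sampling whose weights use only the responses already drawn.

\section{Proposed Algorithms}

Write $m_0=s\log(ep/s)$. Let $\log^*u$ be the least $t\ge1$ such that $t$
applications of $\log(1+\cdot)$ bring $u$ to at most $1$. Our procedures assume
$p\ge3s$ and use
\[
 r=\min\{T,\log^*(M/s)\}
\]
rounds. Note that $H_r\le H_T+1$.

\subsection{The Screening Step}

\begin{algorithm}[H]
\small
\caption{Screening from $d$ to $d'$ coordinates}\label{alg:screen}
\KwIn{A pilot batch of $b'$ pairs and a main batch of $b$ pairs
$(u_i,\tilde y_i)\in\R^d\times\R$; $s$; $d'$}
$\tilde\theta\leftarrow$ least squares over $s$-sparse vectors on the pilot batch\;
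$z\leftarrow\tilde\theta+b^{-1}\sum_{i\in\text{main}}u_i(\tilde y_i-u_i^\top\tilde\theta)$\;
\Return the $d'$ coordinates with the largest $|z_j|$\;
\end{algorithm}

\subsection{Top-Stratum Subsampling (TSS)}

Fix $\delta\in(0,1/2]$. The shortlist sizes and batch sizes are
\begin{equation}\label{eq:schedule}
\begin{gathered}
 d_0=p,\qquad
 d_t=\min\Bigl\{p,\Bigl\lceil\frac{9M}{(1+\ell_{r-t})^{1+\delta}}\Bigr\rceil\Bigr\}
 \quad(0<t<r),\qquad d_r=3s,\\
 b_t'=\Bigl\lfloor\frac{\delta m}{12}\Bigl(\frac1r+\frac1{t^2}\Bigr)\Bigr\rfloor,
 \qquad b_1=\lfloor(1-\delta)m\rfloor,\qquad b_t=b_t'\quad(t\ge2).
\end{gathered}
\end{equation}
Since $(1+\log(1+u))^2\le3u$ for $u\ge1$, the $d_t$ are nonincreasing. Since
$b_1+3\sum_tb_t'\le m$, the following procedure respects the budget.

\medskip
\begin{algorithm}[H]
\small
\caption{Top-Stratum Subsampling (TSS)}\label{alg:tss}
Split the pool into $m$ buckets of $\lfloor n/m\rfloor$ rows; $A_0\leftarrow\{1,\dots,p\}$\;
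\For{$t=1$ to $r$}{
 Take $b_t'+b_t$ unused buckets, and $b_r'$ more for a refit batch if $t=r$\;
 In each, read the response of the row that maximizes $\|x_{i,A_{t-1}}\|_2$\;
 $(u_i,\tilde y_i)\leftarrow\sqrt{d_{t-1}}\,(x_{i,A_{t-1}},y_i)/\|x_{i,A_{t-1}}\|_2$\;
 $A_t\leftarrow$ Algorithm~\ref{alg:screen} with $(b',b,d')=(b_t',b_t,d_t)$\;
}
Recompute $z$ from the last pilot estimate and the refit batch\;
\Return $\hth$ equal to $z$ on $A_r$ and to $0$ elsewhere\;
\end{algorithm}
\medskip

Row selection takes $O(np)$ operations. The pilot is a best-subset fit, and we make
no claim about its efficiency. The procedure uses neither $\sigma$ nor the noise law.

\subsection{A Randomized First Round}\label{sec:rand}

TSS has the optimal rate. To obtain the optimal constant we change its first round.
If $G\le1+\delta$, take the first row of each bucket and do not rescale it. In this
case put $G'=1$ and $v_j=1$ for all $j$.

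If $G>1+\delta$, put $G'=G/(1+\delta)$, draw a uniform permutation $\pi$ of the
columns, and set
\begin{equation}\label{eq:v}
 v_j=\max\{1,\ \delta G'/4,\ G'\pi(j)/p\}.
\end{equation}
Let $f$ be the density of $\mathcal N(0,\operatorname{diag}v)$ with respect to
$\mathcal N(0,I_p)$, and let $f_0=e^{(1-\delta/4)L}$. Accept each row $x$ in the first
half of the pool with probability $(f(x)/f_0)\ind\{f(x)\le f_0\}$. If at least $m$
rows are accepted, use the earliest of them for round one. Divide each coordinate by
its standard deviation under the law of an accepted row, and leave the responses
unchanged. If $r=1$, convert the final estimate back to the original coordinates.
Later rounds use $m$ buckets formed from the second half of the pool. If fewer than
$m$ rows are accepted, run TSS on those buckets instead.

\section{Theoretical Analysis}

\subsection{Assumptions and Notation}

\begin{assumption}[Gaussian pool]\label{as:design}
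The $x_i$ are i.i.d.\ $\mathcal N(0,I_p)$.
\end{assumption}

\begin{assumption}[Finite-variance noise]\label{as:noise}
The $\varepsilon_i$ are i.i.d., independent of $X$, with mean zero and variance at
most $\sigma^2$.
\end{assumption}

Both are in force throughout. The letters $c,C$ denote positive absolute constants,
and a subscript indicates any further dependence. Limits are along arbitrary
sequences of $(n,m,p,s,T)$.

Let $\phi(v)=(v-1-\log v)/2$ for $v\ge1$ and $\phi(v)=0$ for $0\le v\le1$. Put
$\Phi(g)=\int_0^1\phi(gu)\,du$. Both functions are convex and nondecreasing, and
$\Phi(g)=(g-g^{-1}-2\log g)/4$ for $g\ge1$. Hence
\begin{equation}\label{eq:Gfacts}
 \Phi(G)=\frac Lp,\qquad \Phi(\lambda g)\ge\lambda\Phi(g)\ \ (\lambda\ge1),\qquad
 \frac{4L}p\le G\asymp1+\frac Lp\asymp\frac{s+L}{M}.
\end{equation}
The sequence $\ell_t$ decreases, and
\begin{equation}\label{eq:lfacts}
 \ell_{t-1}\ge\tfrac32\ell_t\ \text{ if }\ell_t\ge1,\qquad
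 H_T\le H_1=\log(p/M+p/s)\le\log(2p/s).
\end{equation}
In particular, $H_T\to\infty$ implies $p/s\to\infty$.

The \emph{energy} of column $j$ after round $t$ is $V_j(t)=m^{-1}\sum_ix_{ij}^2$,
where the sum is over the rows read in rounds $1,\dots,t$. It is determined before
the responses of round $t$ arrive.

\subsection{Key Lemmas}

The first two lemmas give the lower bound, and the last two give the upper bound.

\begin{lemma}[Energy budget]\label{lem:energy}
Suppose $m\ge2m_0$, and put $\beta=\log(p/s)/m$ and $\zeta=\sqrt{s/m}$. For every
procedure and every $\ts$,
\begin{equation}\label{eq:budget}
 \E\sum_{j=1}^p\bigl(\phi(V_j(T))-\beta\bigr)_+\le(1+3\zeta)L.
\end{equation}
Consequently, if $\phi(v)>\beta$, the expected number of columns with $V_j(T)>v$ is
at most $N(v):=4L/(\phi(v)-\beta)$. For $v\ge8$ we have $N(v)\le20L/v$.
\end{lemma}

\begin{proof}
For a fixed set $\mathcal I$ of $m$ rows, let
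$Y_j=\bigl(m\phi(m^{-1}\sum_{i\in\mathcal I}x_{ij}^2)-m\beta\bigr)_+$ and
$Y(\mathcal I)=\sum_jY_j$. The $Y_j$ are independent. The Chernoff bound
$\Prob(\chi_m^2\ge mv)\le e^{-m\phi(v)}$ gives $\Prob(Y_j>y)\le(s/p)e^{-y}$ for
$y\ge0$. With $\lambda=1/(1+\zeta)$,
\[
 \E e^{\lambda Y(\mathcal I)}
 \le\Bigl(1+\frac sp\,\frac{\lambda}{1-\lambda}\Bigr)^p\le e^{s/\zeta}.
\]
Enlarge the selected set to a set $\hat{\mathcal I}$ of exactly $m$ rows, which can
only increase the energies. There are $\binom nm\le e^{mL}$ such sets, so
\begin{equation}\label{eq:mgf}
 \E e^{\lambda Y(\hat{\mathcal I})}\le e^{mL+s/\zeta}.
\end{equation}
By Jensen's inequality, the left side of \eqref{eq:budget} is at most
$(1+\zeta)(L+\zeta)\le(1+3\zeta)L$, because $\zeta\le1\le L$. The bound on the number
of columns follows. For the last claim, $\beta\le1/2$ and $\phi(v)-1/2\ge v/5$ when
$v\ge8$.
\end{proof}

For the lower bound, take $\mathcal N(0,\sigma^2)$ noise and $\ts=a\ind_S$, where
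$a>0$ and $S$ is a uniform $s$-subset of the columns. Let $J$ be uniform in $S$. For
an integer $K\ge2$ with $Ks\le p$, let $\hat S$ index the $Ks$ largest $|\hth_j|$,
and let $w$ be the smallest of these values. At least $(K-1)s$ members of $\hat S$
lie outside $S$, so
\[
 \|\hth-\ts\|_2^2\ge|S\setminus\hat S|\,\bigl\{(K-1)w^2+(a-w)_+^2\bigr\}.
\]
Minimizing over $w$ and averaging gives
\begin{equation}\label{eq:list}
 \E\|\hth-\ts\|_2^2\ge(1-1/K)\,sa^2\,\Prob(J\notin\hat S).
\end{equation}
Define
\[
 \mu(v)=\frac{a^2mv}{2\sigma^2},\qquad h(N)=\Bigl(\log\frac{p-s+1}{N}\Bigr)_+,\qquad
 \Psi(v,N)=\exp\Bigl\{-\bigl(\sqrt{h(N)}-\sqrt{\mu(v)}\bigr)_+^2\Bigr\}.
\]

\begin{lemma}[A column must be found before it is amplified]\label{lem:change}
Suppose $m\ge2m_0$. Under this prior, every $T$-round procedure satisfies the
following.
\begin{enumerate}\setlength\itemsep{1pt}
\item[(a)] If $\phi(v)>\beta$, then $\Prob(J\in\hat S)\le\Psi(v,N(v)+Ks)$.
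\item[(b)] Let $v_1>0$ and $v_2,\dots,v_T\ge8$. Put $N_t=N(v_{t+1})$ for $t<T$ and
$N_T=Ks$. Then
\[
 \Prob\bigl(V_J(1)\le v_1,\ J\in\hat S\bigr)\le\sum_{t=1}^T\Psi(v_t,N_t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Q$ be the law under which $(S,J)$, $X$ and the seed are unchanged, but the
responses are generated by $a\ind_{S\setminus\{J\}}$. Under $\Q$, given
$S\setminus\{J\}$ and the whole run of the procedure, $J$ is uniform on $p-s+1$
columns. Thus, for any set $B$ of columns determined by the run,
\begin{equation}\label{eq:null}
 \Q(J\in B)\le\E_\Q|B|/(p-s+1).
\end{equation}

Let $\mathcal F_t$ be generated by $S$, $J$, $X$, the seed and the responses of the
first $t$ rounds. Fix $v>0$ and let $\rho$ be the largest $t\in\{0,\dots,T\}$ with
$V_J(t)\le v$. This is a stopping time, because $V_J(t+1)$ is
$\mathcal F_t$-measurable. On $\mathcal F_\rho$ the likelihood ratio is
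\[
 Z=\frac{d\Prob}{d\Q}
 =\exp\Bigl\{\frac a{\sigma^2}\sum_ix_{iJ}e_i-\mu(V_J(\rho))\Bigr\},
 \qquad e_i=y_i-a\,x_i^\top\ind_{S\setminus\{J\}},
\]
where the sum is over the rows read up to round $\rho$. Under $\Q$, the $e_i$ of each
round are i.i.d.\ $\mathcal N(0,\sigma^2)$ given the past. The same expression with
$\gamma a$ in place of $a$ therefore has $\Q$-mean one. It follows that
$\E_\Q Z^\gamma\le e^{\gamma(\gamma-1)\mu(v)}$ for $\gamma>1$.

Suppose $E\in\mathcal F_\rho$ and $\Q(E)\le N/(p-s+1)$. H\"older's inequality gives
$\Prob(E)\le\exp\{(\gamma-1)\mu(v)-(1-1/\gamma)h(N)\}$. If $h(N)>\mu(v)$, choose
$\gamma=\sqrt{h(N)/\mu(v)}$ to get
\begin{equation}\label{eq:holder}
 \Prob(E)\le\Psi(v,N).
\end{equation}
If $h(N)\le\mu(v)$, this bound is trivial.

For (a), take
\[
 E=\{V_J(T)>v\}\cup\{J\in\hat S\}=\{\rho<T\}\cup\{\rho=T,\ J\in\hat S\}.
\]
This event is in $\mathcal F_\rho$. By \eqref{eq:null} and Lemma~\ref{lem:energy}, we
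may use $N=N(v)+Ks$ in \eqref{eq:holder}.

The event in (b) is covered by the events
$E_t=\{V_J(t)\le v_t,\ V_J(t+1)>v_{t+1}\}$ for $t<T$ and
$E_T=\{V_J(T)\le v_T,\ J\in\hat S\}$. With $v=v_t$, the event $E_t$ is an
$\mathcal F_t$-measurable subset of $\{\rho\ge t\}$, so it is in $\mathcal F_\rho$.
By \eqref{eq:null} and Lemma~\ref{lem:energy}, we may use $N=N_t$. Now sum
\eqref{eq:holder} over $t$.
\end{proof}

Call a random vector $u$ \emph{$\kappa$-regular} if it has mean zero and identity
covariance, $\E e^{w^\top u}\le e^{\kappa\|w\|_2^2/2}$ for all $w$, and $w^\top u$
has a density bounded by $1$ for every unit $w$. The last condition holds if the
one-dimensional marginals are log-concave, since a log-concave density with variance
one is bounded by $1$ \cite[Lemma~5.5]{lv}.

\begin{lemma}[Screening]\label{lem:screen}
Let $\tilde y_i=u_i^\top\theta+\xi_i$, where $\|\theta\|_0\le s$, the pairs
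$(u_i,\xi_i)$ are i.i.d., $u_i$ is $\kappa$-regular with $\kappa\le2$, and $\xi_i$ is
independent of $u_i$ with $\E\xi_i^2\le\omega^2$. Run Algorithm~\ref{alg:screen} with
$2s\le d'\le d\le p$ and $b,b'\ge Cm_0$. Put $h=\log(2d/d')$ and
$\tau=\|\xi_{\rm main}\|_2/b$. There are random variables $B_j\ge0$ such that every
discarded coordinate $j$ satisfies
\begin{equation}\label{eq:screen}
 |\theta_j|\le\tau\sqrt{2\kappa h}+B_j,\qquad\text{and}\qquad
 \E B_j^2\le\frac{C\omega^2}{b}\Bigl(1+\frac{hm_0}{b'}\Bigr)\ \text{ for all }j.
\end{equation}
In particular, $\E\sum_{j\ \mathrm{discarded}}\theta_j^2\le Cs\omega^2(1+h)/b$. If
$z$ is recomputed from $b'$ fresh pairs, its expected squared error on the retained
coordinates is at most $Cd'\omega^2/b'$.
\end{lemma}

\begin{proof}
\textit{Step~1 (Pilot).}
Let $U$ be the pilot design, $\mathcal U$ the set of $2s$-sparse unit vectors, and
$\nu=\inf_{w\in\mathcal U}\|Uw\|_2$. For $0<x<1$, take an $x^2$-net of the unit
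sphere on each support of size $2s$. The union has at most
$\binom d{2s}(3/x^2)^{2s}$ points. For each of them, $Uw$ has density at most $1$ on
$\R^{b'}$, so $\Prob(\|Uw\|_2\le2x\sqrt{b'})\le(Cx)^{b'}$.

For $x$ below an absolute constant, the sub-Gaussian operator-norm bound
\cite[Section~4.4]{ver} and a union bound over supports give
$\sup_{\mathcal U}\|Uw\|_2\le\sqrt{b'}/x$, except with probability $e^{-cb'/x^2}$. On
that event, $\nu\le x\sqrt{b'}$ forces some net point to satisfy
$\|Uw\|_2\le2x\sqrt{b'}$. Since $b'\ge Cm_0$, we get
$\Prob(\nu\le x\sqrt{b'})\le(Cx)^{b'/2}$ for such $x$. Integration gives
$\E\nu^{-8}\le C(b')^{-4}$.

Put $\Delta=\theta-\tilde\theta$. The least-squares inequality gives
$\nu^2\|\Delta\|_2\le2\sup_{w\in\mathcal U}\xi^\top Uw$, where $\xi$ is the pilot
noise. Given $\xi$, the vector $U^\top\xi$ is sub-Gaussian with variance proxy
$\kappa\|\xi\|_2^2$. By a $1/2$-net on each support, the supremum has conditional
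fourth moment at most $C\|\xi\|_2^4m_0^2$. Applying Cauchy--Schwarz conditionally on
$\xi$ and then averaging yields
\begin{equation}\label{eq:pilot}
 \E\|\Delta\|_2^2\le C\omega^2m_0/b'.
\end{equation}

\textit{Step~2 (Coordinate tails).}
On the main batch, $z-\theta=w^{(1)}+w^{(2)}$, where
\[
 w^{(1)}=\frac1b\sum_iu_i\xi_i,\qquad
 w^{(2)}=\frac1b\sum_i(u_iu_i^\top-I_d)\Delta.
\]
Given the noise, $w_k^{(1)}$ is sub-Gaussian with variance proxy $\kappa\tau^2$. With
$\alpha_1=\tau\sqrt{2\kappa h}$, integration of its tail gives
$\E(|w_k^{(1)}|-\alpha_1)_+^2\le4\kappa e^{-h}\omega^2/b$.

Given $\Delta$, the coordinate $w_k^{(2)}$ is an average of independent centered
variables with sub-exponential norm at most $C\|\Delta\|_2$. Bernstein's inequality
bounds it by $C\|\Delta\|_2(\sqrt{x/b}+x/b)$ with probability at least $1-2e^{-x}$.
Since $h\le b$, taking $\alpha_2=2C\|\Delta\|_2\sqrt{h/b}$ and integrating over
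$x\ge h$ gives $\E(|w_k^{(2)}|-\alpha_2)_+^2\le C'e^{-h}\E\|\Delta\|_2^2/b$.

For $l=1,2$ define $\Gamma_l^2=(2/d')\sum_{k\le d}(|w_k^{(l)}|-\alpha_l)_+^2$. Since
$e^h=2d/d'$, these bounds and \eqref{eq:pilot} give $\E\Gamma_l^2\le C\omega^2/b$.

\textit{Step~3 (Discarded coordinates).}
If $j$ is discarded, at least $d'-s\ge d'/2$ coordinates $k$ have $\theta_k=0$ and
$|z_k|\ge|z_j|$. Taking the root mean square over them gives
$|z_j|\le\alpha_1+\alpha_2+\Gamma_1+\Gamma_2$. Set
$B_j=|z_j-\theta_j|+\alpha_2+\Gamma_1+\Gamma_2$. We have
\[
 \E[(z_j-\theta_j)^2\mid\Delta]\le C(\omega^2+\|\Delta\|_2^2)/b,
\]
and \eqref{eq:screen} follows. A fresh batch is independent of the pilot and of the
retained set, so the same second-moment bound, with $b'$ for $b$, proves the last
claim.
\end{proof}

\begin{lemma}[Selected rows]\label{lem:rows}
\begin{enumerate}\setlength\itemsep{1pt}
\item[(a)] Let $x$ be the longest of $k$ independent $\mathcal N(0,I_d)$ vectors,
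$d\ge3$. Then $u=\sqrt d\,x/\|x\|_2$ is $1$-regular and independent of $\|x\|_2$, and
$\E[d/\|x\|_2^2]\le C\min\{1,d/(1+\log k)\}$.
\item[(b)] In Section~\ref{sec:rand}, fix $\delta$ and let $p\to\infty$ with
$G>1+\delta$. At least $m$ rows are accepted with probability $1-o(1)$, and this event
is independent of $\pi$. Given this event and $\pi$, the first $m$ accepted rows are
i.i.d. Their $j$th coordinate has variance at least $v_j/\kappa$, and the standardized
rows are $\kappa$-regular, for a deterministic $\kappa=1+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By rotation invariance, $u$ is uniform on the sphere of radius $\sqrt d$ and
independent of $\|x\|_2$. Its one-dimensional marginals are log-concave for $d\ge3$,
and their even moments are at most the Gaussian ones. So $u$ is $1$-regular. Next,
$\E[d/\|x\|_2^2]\le\E[d/\chi_d^2]\le3$. For $k\ge2$, the probability that the first
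coordinates of vectors $2,\dots,k$ all have square below $\log k$ is at most
$e^{-ck^{1/3}}$. On that event we use the first vector and $\E[1/\chi_d^2]\le1$. Hence
$\E\|x\|_2^{-2}\le1/\log k+e^{-ck^{1/3}}$.

(b) Here $L\ge\Phi(1+\delta)p\to\infty$ and $G\le C_\delta L/p$. Put $\eta=\delta/4$.
Compare the sum with an integral, and use $(1-\eta)\phi(\eta G')\le\Phi(G')$ and
\eqref{eq:Gfacts}. For large $p$,
\[
 \sum_j\phi(v_j)\le p\Phi(G')+\phi(G')+\eta p\,\phi(\eta G')
 \le\frac{L}{(1-\eta)(1+\delta)}+G\le(1-\delta/3)L.
\]
If $x_j=\sqrt{v_j}\,g_j$ with $g\sim\mathcal N(0,I_p)$, then
$\log f(x)=\frac12\sum_j\{(v_j-1)g_j^2-\log v_j\}$. This has mean $\sum_j\phi(v_j)$
and variance at most $pG^2=o(L^2)$. So the set $\mathcal C=\{g:f(x)\le f_0\}$ has
Gaussian measure $1-o(1)$. The number of accepted rows is binomial, with a law that
does not depend on $\pi$ and mean at least $cn/f_0\ge c'me^{\delta L/4}$. It exceeds
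$m$ with probability $1-o(1)$.

For an accepted row, $g$ is a standard Gaussian vector conditioned on $\mathcal C$.
This set is convex and invariant under sign changes of the coordinates. Thus $g$ is
log-concave and centered, with diagonal covariance. Anderson's inequality~\cite{and}
says that translating a symmetric convex set cannot increase its standard Gaussian
measure $\gamma_p$. Therefore
\[
 \E e^{w^\top g}=e^{\|w\|_2^2/2}\,\gamma_p(\mathcal C-w)/\gamma_p(\mathcal C)
 \le e^{\|w\|_2^2/2}.
\]
By Cauchy--Schwarz, $\E g_j^2\ge1-\sqrt{3\gamma_p(\mathcal C^c)}=:1/\kappa$. Dividing
each coordinate by its standard deviation gives a $\kappa$-regular vector.
\end{proof}

\subsection{Minimax Lower Bound}

\begin{theorem}[Lower bound for all subsampling rules]\label{thm:lower}
The following hold even when the noise is known to be $\mathcal N(0,\sigma^2)$.
\begin{enumerate}\setlength\itemsep{1pt}
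\item[(i)] If $m/m_0\to\infty$ and $H_T\to\infty$, then
$\mathcal R_T\ge(2-o(1))\,\sigma^2sH_T/(mG)$.
\item[(ii)] If $p\ge200s$ and $m\ge Cm_0$, then
$\mathcal R_T\ge c\,\sigma^2s(1+H_T)/(mG)$.
\end{enumerate}
There is no restriction on $T\ge1$ or $n\ge m$.
\end{theorem}

\begin{proof}
For (i), fix $\epsilon\in(0,1)$, an integer $K\ge2$ and a sequence of procedures.
Write $H=H_T$ and $\Lambda=\log(p/M)$, so that $H=\Lambda+\ell_T$. Note that
$\beta,\zeta\to0$. Split the sequence according to whether
$\ell_T\le\epsilon H/4$.

\textit{Step~1 (The case $\ell_T\le\epsilon H/4$).}
Apply Lemma~\ref{lem:change}(a) with $v=1+\epsilon$, and choose $a$ so that
$\mu(v)=(1-\epsilon)H$. Here $\Lambda>0$, so $M=s+L$ and
$N(v)+Ks\le C_{\epsilon,K}M$ eventually. Thus
\[
 h(N(v)+Ks)\ge\Lambda-O(1)\ge(1-\epsilon/4)H-O(1),
\]
and $\Prob(J\in\hat S)\to0$. By \eqref{eq:list} and $G\ge1$, the Bayes risk is at
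least
\begin{equation}\label{eq:goal}
 (1-o(1))\Bigl(1-\frac1K\Bigr)\frac{1-\epsilon}{1+\epsilon}\cdot\frac{2\sigma^2sH}{mG}.
\end{equation}
In Steps 2 and 3 we assume $\ell_T>\epsilon H/4$, so that $\ell_T\to\infty$.

\textit{Step~2 (Choice of the signal level).}
Let $F$ be the distribution function of $V_J(1)$. It does not depend on $a$, because
the first round is chosen without responses. Put $\bar G=(1+\epsilon)G$ and
$\eta=\epsilon/4$. We claim that eventually
\begin{equation}\label{eq:level}
 F(v_1)\ge v_1/\bar G\quad\text{for some }v_1\in[\eta\bar G,\bar G].
\end{equation}
Otherwise the $u$-quantile of $V_J(1)$ is at least $\bar Gu$ for every
$u\in[\eta,1)$. The index $J$ is uniform and independent of the first-round design, so
\eqref{eq:budget} gives
\[
 (1-\eta)\Phi(\bar G)\le\int_\eta^1\phi(\bar Gu)\,du\le\E\phi(V_J(1))
 \le\beta+(1+3\zeta)\Phi(G).
\]
Now $\Phi(\bar G)$ is at least both $\Phi(1+\epsilon)$ and $(1+\epsilon)\Phi(G)$.
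Dividing by it gives $1-\epsilon/4\le1/(1+\epsilon)+o(1)$, which is false. This proves
\eqref{eq:level}. Choose $a$ so that $\mu(v_1)=(1-\epsilon)H$.

\textit{Step~3 (Later rounds).}
Apply Lemma~\ref{lem:change}(b) with this $v_1$ and with
\[
 v_t=8G(1+\ell_{T-t+1})^{1-\epsilon/2},\qquad 2\le t\le T.
\]
By Lemma~\ref{lem:energy} and $L\le CMG$, for $t<T$ we have
$N_t\le CM(1+\ell_{T-t})^{-(1-\epsilon/2)}$. The same bound holds for $t=T$ with
constant $2K$, because $Ks\le2KM/(1+\ell_0)$. Therefore
\[
 h(N_t)\ge\Lambda+(1-\epsilon/2)\ell_{T-t+1}-C_K,\qquad1\le t\le T.
\]
For $t=1$ this is at least $(1-\epsilon/2)H-C_K$, so $\Psi(v_1,N_1)\to0$.

For $t\ge2$, put $x=\ell_{T-t+1}$. Then $\ell_T\le\log(1+x)$, and
\[
 \mu(v_t)=(1-\epsilon)H\,\frac{v_t}{v_1}\le C_\epsilon(1+x)^{1-\epsilon/2}\log(1+x).
\]
Since $x\ge\ell_T\to\infty$, this is $o(x)$ uniformly in $t$, whereas
$h(N_t)\ge x/2-C_K$. Eventually $\Psi(v_t,N_t)\le e^{-x/4}$ for all $t\ge2$. By
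\eqref{eq:lfacts}, $x\ge(3/2)^{t-1}\ell_T$, so the sum of these terms tends to zero.

It follows that $\Prob(J\notin\hat S)\ge F(v_1)-o(1)\ge(1-o(1))v_1/\bar G$, where we
used $v_1/\bar G\ge\eta$. Since $a^2=2(1-\epsilon)\sigma^2H/(mv_1)$, inequality
\eqref{eq:list} again gives \eqref{eq:goal}. Letting $\epsilon\to0$ and $K\to\infty$
proves (i).

\textit{Step~4 (Finite samples).}
Part (i) holds along every sequence. So there is an absolute $C_1$ such that
$m\ge C_1m_0$ and $H_T\ge C_1$ imply $\mathcal R_T\ge\sigma^2sH_T/(mG)$. If
$H_T<C_1$, apply Lemma~\ref{lem:change}(a) with $K=2$, $v=500G$ and $\mu(v)=1$. By
\eqref{eq:Gfacts}, $N(v)+2s\le p/50$. Hence $h(N(v)+2s)\ge\log49$ and
$\Prob(J\in\hat S)\le1/2$. Now \eqref{eq:list} gives
$\mathcal R_T\ge\sigma^2s/(1000mG)$, which completes (ii).
\end{proof}

\subsection{Matching Upper Bound and Exact Risk}

\begin{theorem}[Minimax risk of $T$-round subsampling]\label{thm:main}
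Let Assumptions~\ref{as:design}--\ref{as:noise} hold, and let
$r=\min\{T,\log^*(M/s)\}$.
\begin{enumerate}\setlength\itemsep{1pt}
\item[(i)] If $m/(rs\log(ep/s))\to\infty$ and $H_T\to\infty$, then
\[
 \mathcal R_T=(2+o(1))\,\frac{\sigma^2sH_T}{mG}.
\]
\item[(ii)] If $p\ge200s$ and $m\ge Crs\log(ep/s)$, then, with absolute constants,
\[
 \mathcal R_T\asymp\frac{\sigma^2s}{m}\cdot\frac{1+H_T}{1+L/p}.
\]
\end{enumerate}
For fixed $T$, the conditions of (i) reduce to $p/s\to\infty$ and
$m/(s\log(p/s))\to\infty$.
\end{theorem}

\begin{proof}
The last sentence holds because $(p/M)(M/s)=p/s$. The lower bounds are
Theorem~\ref{thm:lower}. For the upper bounds, fix $\delta$ and suppose
$m\ge C_\delta rm_0$. Then every batch is large enough for Lemma~\ref{lem:screen}, and
$b_t'\ge\delta m/(24t^2)$. Write $h_t=\log(2d_{t-1}/d_t)$, and let
$e_t=\E\|\ts_{A_t^c}\|_2^2$ be the expected signal discarded by the end of round $t$.
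From \eqref{eq:schedule},
\begin{equation}\label{eq:h1}
 h_1\le\log2+(1+\delta)H_r\le C+(1+\delta)H_T.
\end{equation}

\textit{Step~1 (One round of TSS).}
Condition on the earlier rounds and write $A=A_{t-1}$. The buckets of round $t$ have
not been inspected, and the selection ignores the coordinates outside $A$. Hence
\[
 \tilde y_i=u_i^\top\ts_A+\xi_i,\qquad
 \xi_i=\sqrt{d_{t-1}}\,(\varepsilon_i+x_{i,A^c}^\top\ts_{A^c})/\|x_{i,A}\|_2,
\]
with $\xi_i$ independent of $u_i$. The bucket size $k$ satisfies $1+\log k\asymp L$,
and $d_{t-1}\ge s$. So Lemma~\ref{lem:rows}(a) gives
$\E\xi_i^2\le C(\sigma^2+\|\ts_{A^c}\|_2^2)\,d_{t-1}/(s+L)$. By
Lemma~\ref{lem:screen},
\begin{equation}\label{eq:rec}
 e_t\le e_{t-1}+\chi_t(\sigma^2+e_{t-1}),\qquad
 \chi_t=\frac{Cs(1+h_t)\,d_{t-1}}{b_t(s+L)}.
\end{equation}

For $t=1$, Lemma~\ref{lem:rows}(a) gives the better bound
$\E\xi_i^2\le C\sigma^2\min\{1,p/L\}\le C'\sigma^2/G$. Thus, for TSS,
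\begin{equation}\label{eq:e1}
 e_1\le C\sigma^2s(1+H_T)/(mG).
\end{equation}

\textit{Step~2 (Rounds after the first).}
Let $2\le t\le r$ and $x=\ell_{r-t+1}$. The schedule gives
$d_{t-1}\le12M(1+x)^{-1-\delta}$ and $h_t\le C+2x$. By the definition of $r$ we have
$\ell_{r-1}>1$, so \eqref{eq:lfacts} gives $x\ge(3/2)^{t-2}$. Using
\eqref{eq:Gfacts},
\[
 \sum_{t=2}^r\chi_t\le\frac{C_\delta s}{mG}\sum_{t\ge2}t^2(3/2)^{-\delta(t-2)}
 \le\frac{C_\delta's}{mG}\le1.
\]
Iterating \eqref{eq:rec} yields $e_r\le e_1+C_\delta(\sigma^2+e_1)s/(mG)$. By
Lemma~\ref{lem:screen}, the refit adds at most $C\chi_r(\sigma^2+e_{r-1})$ if $r\ge2$,
and at most $C_\delta\sigma^2s/(mG)$ if $r=1$. Altogether,
\begin{equation}\label{eq:total}
 \E\|\hth-\ts\|_2^2\le e_1+C_\delta(\sigma^2+e_1)\frac{s}{mG}.
\end{equation}
With $\delta=1/2$, inequalities \eqref{eq:e1} and \eqref{eq:total} prove (ii).

\textit{Step~3 (The randomized first round).}
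Assume the conditions of (i) and use the first round of Section~\ref{sec:rand}. The
event that too few rows are accepted has probability $o(1)$ and is independent of the
second half of the pool. By Steps 1 and 2, it contributes $o(\sigma^2sH_T/(mG))$ to the
risk. Condition on its complement. In both cases of the construction,
\begin{equation}\label{eq:lottery}
 G'\ge\frac{G}{1+\delta},\qquad v_j\ge\frac{\delta G'}4,\qquad
 \Prob(v_j\le w)\le\frac{w}{G'}\quad\text{for all }w\ge0.
\end{equation}

Given $\pi$, the standardized rows are $\kappa$-regular with $\kappa\to1$. In these
coordinates the $j$th coefficient has absolute value at least
$\sqrt{v_j/\kappa}\,|\ts_j|$. By Lemma~\ref{lem:screen}, if $j$ is discarded then
\[
 \sqrt{v_j}\,|\ts_j|\le W+\sqrt\kappa B_j,\qquad W=\kappa\tau\sqrt{2h_1}.
\]
Either the left side is at most $(1+\delta)W$, or it is at most
$(1+1/\delta)\sqrt\kappa B_j$. Hence
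\[
 (\ts_j)^2\ind\{j\notin A_1\}
 \le(\ts_j)^2\ind\{v_j(\ts_j)^2\le(1+\delta)^2W^2\}+C_\delta B_j^2/G'.
\]

The variable $W$ depends only on the noise in the main batch, so it is independent of
$v_j$. By \eqref{eq:lottery}, the first term has mean at most $(1+\delta)^2\E W^2/G'$,
whatever the value of $\ts_j$. Also $\E W^2\le2\kappa^2h_1\sigma^2/b_1$. Since
$H_T\to\infty$ and $m_0/b_1'\to0$, inequality \eqref{eq:screen} gives
$\E B_j^2=o(\sigma^2H_T/m)$. Summing over the support and using \eqref{eq:h1},
\[
 e_1\le\Bigl(\frac{(1+\delta)^4}{1-\delta}+o(1)\Bigr)\frac{2\sigma^2sH_T}{mG},
\]
uniformly in $\ts$ and the noise law.

Inequality \eqref{eq:total} still holds. For $r\ge2$ its proof is unchanged. For
$r=1$, returning to the original coordinates multiplies the refit error
$C\sigma^2s/b_1'$ by at most $4\kappa/(\delta G')$. The second term of
\eqref{eq:total} is negligible, because $H_T\to\infty$ and $s/m\to0$. Letting
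$\delta\to0$ proves (i).
\end{proof}

\begin{remark}
The randomization in \eqref{eq:v} matters. Giving every column the same energy $v$
would exhaust the budget \eqref{eq:budget} at $\phi(v)=L/p$. For $L\gg p$ this means
$v\sim2L/p$, whereas $G\sim4L/p$. The hardest coefficients lie just below the
screening threshold. Spreading the energies at random prevents any one signal level
from lying just below the threshold in every column.
\end{remark}

\subsection{When Adaptivity Helps}

Taking $n=m$ in Theorem~\ref{thm:main} gives
$\mathcal R_{\rm unif}\sim2\sigma^2s\log(p/s)/m$, in agreement with~\cite{ggwm}.
Table~\ref{tab:regimes} lists the values for other pool sizes.

\begin{table}[h]
\centering
\caption{Asymptotic value of $m\mathcal R_T/(2\sigma^2s)$ as $p/s\to\infty$ and
$m/m_0\to\infty$.}\label{tab:regimes}
\medskip
\begin{tabular}{lcc}
\toprule
Pool size & One round & Fixed $T\ge2$\\
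\midrule
$L\le s(p/s)^{o(1)}$ & $\log(p/s)$ & $\log(p/s)$\\
$L=s(p/s)^\alpha$, fixed $\alpha\in(0,1)$ & $\log(p/s)$ & $(1-\alpha)\log(p/s)$\\
$L\gtrsim p$ & $\log(p/s)/G$ & $\log_{(T)}(p/s)/G$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Threshold for any gain]\label{cor:threshold}
Let $p/s\to\infty$ and $m/m_0\to\infty$, and let $T\ge2$ be arbitrary. Then
$\mathcal R_T/\mathcal R_{\rm unif}\to1$ if and only if
$\log(1+L/s)=o(\log(p/s))$.
\end{corollary}

\begin{proof}
Always $\mathcal R_T\le\mathcal R_{\rm unif}$. Under the condition, $L=o(p)$, so
$G\to1$, and $H_T\ge\log(p/M)\sim\log(p/s)$. Theorem~\ref{thm:lower}(i) gives the
limit. If the condition fails, then $M/s\ge(p/s)^\alpha$ along a subsequence, for some
$\alpha\in(0,1)$. There $H_2\le(1-\alpha+o(1))\log(p/s)$, and
Theorem~\ref{thm:main}(i) gives
$\mathcal R_T\le\mathcal R_2\le(1-\alpha+o(1))\mathcal R_{\rm unif}$.
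\end{proof}

The condition holds whenever $n\le p^C$: then $L/s\le C'\log(ep)/s\le C'\log(ep/s)$.
In particular, it holds throughout the regime $p\gg n$ studied in~\cite{mc}.

\begin{corollary}[Removing the logarithm]\label{cor:log}
Let $p/s\to\infty$ and $m\ge Cm_0\log^*(p/s)$. Fully sequential subsampling has risk
\[
 \mathcal R_m\asymp\frac{\sigma^2s}{m}\log\Bigl(1+\frac{p}{s+L}\Bigr).
\]
This is $O(\sigma^2s/m)$ if and only if $L\gtrsim p$. When $L\asymp p$, we have
$\mathcal R_T=O(\sigma^2s/m)$ if and only if $T\ge\log^*(p/s)-O(1)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(ii). For $T=m$ we have $\ell_T\le1$. Treating
$s+L\le p$ and $s+L>p$ separately gives $(1+H_m)/(1+L/p)\asymp\log(1+p/(s+L))$. When
$L\asymp p$, the risk has order $\sigma^2s(1+\ell_T)/m$ with $\ell_0\asymp p/s$, and
$\ell_T=O(1)$ exactly when $T\ge\log^*(p/s)-O(1)$.
\end{proof}

Assumption~4 of~\cite{mc} bounds the sampling probabilities by $C_0/n$. Such a cap
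acts like a pool of $C_0m$ rows, however large the actual pool is.

\begin{corollary}[Bounded sampling probabilities]\label{cor:bounded}
Suppose a procedure makes $m$ draws and reads only their responses. Suppose that, given
$X$ and the earlier draws and responses, each index has probability at most $C_0/n$.
Then Theorem~\ref{thm:lower} holds for its worst-case risk with $L=\log(eC_0)$ in
\eqref{eq:defs}. In particular, if $C_0$ is fixed, $p/s\to\infty$ and
$m/m_0\to\infty$, that risk is at least $(1-o(1))\mathcal R_{\rm unif}$ for every $n$.
\end{corollary}

\begin{proof}
Given $X$, each of the $n^m$ index sequences has probability at most $(C_0/n)^m$, and
each contains at most $m$ distinct rows. So the left side of \eqref{eq:mgf} is at most
$C_0^me^{s/\zeta}$. The proof of Theorem~\ref{thm:lower} uses $n$ only through
\eqref{eq:mgf}. For fixed $C_0$ we have $G\to1$ and $H_T\sim\log(p/s)$.
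\end{proof}

\section{Conclusion}

For isotropic Gaussian design with $p/s\to\infty$ and $m\gg s\log(p/s)$, the
benchmark $2\sigma^2s\log(p/s)/m$ survives arbitrary adaptive selection exactly when
$\log(n/m)\le s(p/s)^{o(1)}$. This gives the optimality statement of~\cite{mc} a lower
bound that applies to subsampling rules that read $m$ responses. Beyond that pool size
the benchmark can be beaten, and Theorem~\ref{thm:main} gives the exact gain for each
fixed number of rounds.

\paragraph{Future directions.}
First, when $H_T$ stays bounded we have determined the order of the risk but not its
constant. Second, we do not know whether the factor $r\le\log^*(p/s)$ in the
sample-size condition is needed when the number of rounds grows. Third, our pilot fit
is combinatorial, and an efficient replacement would have to control the expected loss
for signals of unbounded size. Fourth, we have not treated correlated designs,
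contamination or temporal dependence.

\end{document}
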